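\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}[1]{\par\smallskip\noindent\textup{(#1)}}

\title{Backpropagation Through Hard Routing Can Follow Any Flow:\\
Universality of Training on Filippov Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

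\begin{document}
\maketitle

\begin{abstract}
Backpropagation through a hard-routed Mixture-of-Experts differentiates the selected experts, ignores the selection, and is run as if it were gradient descent. We show that its dynamics can be arbitrary. On a continuous network, the loss decreases along every training trajectory. For a network with a jump, under explicit non-degeneracy conditions, and for any vector field on a ball that vanishes at the centre and points inward at the boundary, we construct a finite training set labelled by the network itself. On it, the loss is close to a quadratic bowl, while the velocity of training stays close to the prescribed field for all time, from an open set of initial weights. The conditions hold for the standard top-$k$ layer, with any number of ReLU experts of any width, all weights trained and no regularization. The result survives perturbations of the data and the noise of stochastic gradient descent. In particular, the convergence theorems for nonsmooth networks are false under hard routing, even on data that the network can fit exactly. For a Switch layer with two linear experts and standard Gaussian inputs, we determine all the relations between the loss and the motion of the router: there is a symmetry and one radial identity. Every pair that obeys them is approximated by a polynomial target. From a random initialization, the router can thus turn forever, climb the loss, or move chaotically.
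\end{abstract}

\section{Introduction}
\label{sec:intro}

Many large neural networks send each input to a few experts, chosen by the largest scores of a router \citep{Shazeer2017,Fedus2022}. Their output jumps when the choice changes. They are nevertheless trained like any other network, by following what backpropagation returns. \citet{Shazeer2017} pointed out these discontinuities and reported no difficulty in practice. Whether the procedure minimizes anything is a basic question about these models.

For networks that are nonsmooth but continuous, the question is settled. Backpropagation obeys a chain rule along almost all of every absolutely continuous curve, so that the loss decreases along the training flow. For definable networks, the loss then converges along bounded runs of stochastic gradient descent, and every accumulation point is stationary \citep{Davis2020,BoltePauwels2020,BoltePauwels2021}. The Lipschitz counterexample of \citet{Daniilidis2020} is far from piecewise smooth. \citet{GibaruNyiri2026} recently built a calculus that treats kinks and jumps alike. They describe a network by its branches, take Filippov's convex hull where several branches are admissible, and characterize backpropagation along each branch as an adjoint equation. Their calculus is pointwise, and they name hard routing as its next application. Filippov's construction was made for differential equations \citep{Filippov1988}, so it also gives a meaning to the \emph{training} of a discontinuous network. We ask whether the theory of the continuous case extends to this flow.

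It is well known that backpropagation omits the effect of the selection. Several estimators aim to restore it \citep{Liu2023,Zhao2026}, and its consequences have been examined for misrouted tokens \citep{Yoon2026} and for attribution \citep{Xu2026}. \citet{Stewart2010} found a related defect in the optimal control of discontinuous systems. Other work studies the geometry of the jumps \citep{TranHuu2026}, a bifurcation model of load imbalance \citep{Kiselev2026}, or learning on clustered data with a noisy router \citep{Chen2022}. A biased gradient may still decrease some other function, however, and we know of no earlier result that decides whether this one does.

We prove that it does not, and that the possible dynamics are as varied as those of ordinary differential equations. Our main theorem applies to general architectures and to data that the network fits exactly. Its mechanism is that a sample near a routing boundary acts on the weights as a threshold neuron, whose incoming and outgoing vectors can be chosen independently. A training set is then a recurrent threshold network that runs in weight space.

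The approximation of flows by recurrent networks is due to \citet{Funahashi1993}. Realizing arbitrary dynamics near an attracting manifold is a method of \citet{Smale1976}; universality theorems are also known for parabolic equations \citep{Polacik1995} and for learning in games \citep{Andrade2021}. \citet{Chatziafratis2019} encode computations in online gradient descent through the order of the samples. Here there is a single loss, the batch may be full, and the step may be infinitesimal: the jump is the only cause.

Section~\ref{sec:training} defines the training flow and recalls the continuous case. Section~\ref{sec:universal} states the universality theorem, deduces that training need not converge, and checks the hypotheses for the top-$k$ layer. Section~\ref{sec:gauss} turns to Gaussian inputs and random initialization, and classifies the dynamics of a router between two experts. Section~\ref{sec:conclusion} discusses the scope of the results. All proofs are in the appendices.

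\section{Training on Filippov neural networks}
\label{sec:training}

We first isolate the properties of a network that will be used (Section~\ref{sec:setting}), then define its training as a differential inclusion (Section~\ref{sec:inclusion}).

\subsection{Setting}
\label{sec:setting}

We consider networks from $\R^d$ to $\R^K$ that begin with a linear layer:
\[
f(\theta;x)=F(\vartheta,Wx),\qquad \theta=(\vartheta,W)\in\R^q\times\R^{p\times d}.
\]
The vector $\vartheta$ collects all the other parameters, and $z=Wx$ is the pre-activation of the first layer. Vectors and matrices carry the Euclidean norm of their entries, and $t^+:=\max(t,0)$.

\begin{definition}
\label{def:network}
A \emph{Filippov network} is given by finitely many closed sets $Z^{(\kappa)}$ that cover $\R^q\times\R^p$, and by maps $F^{(\kappa)}$ with values in $\R^K$, each of class $C^1$ on a neighborhood of $Z^{(\kappa)}$. The branch $\kappa$ is \emph{admissible} at the points of $Z^{(\kappa)}$. A point is \emph{regular} if the branches admissible at it coincide in a neighborhood of it. The network is \emph{continuous} if, at every point, the admissible branches have the same value.
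\end{definition}

In the graphs of \citet{GibaruNyiri2026}, $\kappa$ is a branch selection, $Z^{(\kappa)}$ is the set where it is admissible, and $F^{(\kappa)}$ is the output along it. Backpropagation computes the derivative of $f^{(\kappa)}(\theta;x):=F^{(\kappa)}(\vartheta,Wx)$. We write $\mathcal M(\theta;x)$ for the set of branches admissible at $(\vartheta,Wx)$, and drop $\kappa$ at regular points.

\subsection{The backpropagation inclusion}
\label{sec:inclusion}

A \emph{training set} is a finite family of inputs $x_i$, labels $y_i$ and weights $\omega_i>0$ of sum $1$. Its loss is
\[
\cL(\theta):=\frac12\sum_i\omega_i\bigl|f^{(\kappa_i)}(\theta;x_i)-y_i\bigr|^2+\frac\lambda2|\theta-\theta^*|^2,
\qquad \kappa_i\in\mathcal M(\theta;x_i).
\]
Statements about $\cL$ hold for every admissible choice of the $\kappa_i$. The penalty, with $\lambda\ge0$, pulls toward a fixed parameter $\theta^*$. It serves only to cover architectures with redundant parameters, and $\lambda=0$ in our applications.

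\begin{definition}
\label{def:inclusion}
The \emph{backpropagation field} is
\[
\cB(\theta):=\sum_i\omega_i\operatorname{co}\Bigl\{D_\theta f^{(\kappa)}(\theta;x_i)^{\top}\bigl(y_i-f^{(\kappa)}(\theta;x_i)\bigr):\kappa\in\mathcal M(\theta;x_i)\Bigr\}-\lambda(\theta-\theta^*).
\]
A \emph{trajectory} is a maximal locally absolutely continuous solution of $\dot\theta\in\cB(\theta)$. A point $\theta$ is \emph{stationary} if $0\in\cB(\theta)$. \emph{Stochastic gradient descent} (SGD) with steps $\gamma_j>0$ is the recursion $\theta_{j+1}=\theta_j+\gamma_jv_j$, where $v_j$ is computed in the same way from one sample, drawn independently with law $(\omega_i)$, and from one admissible branch, chosen measurably.
\end{definition}

The sets $\cB(\theta)$ are nonempty, convex and compact. They are locally bounded and have a closed graph, jointly in $\theta$ and the training set. Trajectories therefore exist from every point, and the bounded ones are defined for all $t\ge0$ \citep{Filippov1988}. They include the Filippov solutions of every tie-breaking rule. Our results concern all trajectories, so that their possible non-uniqueness plays no role.

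The next statement is the chain rule of \citet{BoltePauwels2020,BoltePauwels2021} in this notation.

\begin{proposition}
\label{prop:continuous}
If the network is continuous, every trajectory satisfies $\frac{d}{dt}\cL(\theta(t))=-|\dot\theta(t)|^2$ for almost every $t$.
\end{proposition}
Appendix~\ref{app:continuous} recalls the short proof.

\section{Training as an arbitrary flow}
\label{sec:universal}

Section~\ref{sec:hyp} states the hypotheses, Section~\ref{sec:main} the theorem, and Section~\ref{sec:moe} applies it to the Mixture-of-Experts layer.

\subsection{Non-degenerate jumps}
\label{sec:hyp}

Fix a parameter $\theta^*=(\vartheta^*,W^*)$, the \emph{teacher}, which will produce the labels. Let $d_0:=\operatorname{rank}W^*$. Rotations of the input space commute with training, so we may assume that $W^*=[W_0^*,0]$ with $W_0^*\in\R^{p\times d_0}$. Write $W_0$ for the first $d_0$ columns of $W$, and $\phi:=(\vartheta,W_0)$. We call $x\in\R^{d_0}$ regular if $(\vartheta^*,W_0^*x)$ is regular, and then set
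\[
D(x):=D_zF(\vartheta^*,W_0^*x)\in\R^{K\times p},\qquad
J(x):=D_\phi\bigl[F(\vartheta,W_0x)\bigr]_{\phi=\phi^*}.
\]
A \emph{conservation law} is a vector-valued $C^2$ function $\cC$ of $(\vartheta,WW^\top)$, defined near $\theta^*$, whose differential in $\theta$ vanishes on the range of $D_\theta f^{(\kappa)}(\theta;x)^\top$ for all $x$ and all admissible $\kappa$. It is constant along trajectories when $\lambda=0$. The choice $\cC=0$ is allowed.

\begin{definition}
\label{def:jump}
The teacher has a \emph{non-degenerate jump} if the following hold.

\pt{A1} \emph{Jump.} There are $x^*\in\R^{d_0}$ and $C^1$ maps $F_+$, $F_-$, $\psi$ near $(\vartheta^*,W_0^*x^*)$, with $\psi$ scalar and zero at that point. Near it, every admissible branch coincides with $F_+$ or $F_-$, and with $F_\pm$ where $\pm\psi>0$. The vectors
\[
n:=\nabla_z\psi,\qquad b:=(D_zF_+)^\top(F_--F_+),
\]
evaluated at that point, are such that $W_0^{*\top}n$ and $W_0^{*\top}b$ are linearly independent.

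\pt{A2} \emph{Irreducibility.} If $Y\in\R^{p\times d_0}$ satisfies $\ker\bigl(D(x)W_0^*\bigr)\subset\ker\bigl(D(x)Y\bigr)$ at every regular $x$, then $Y$ is a multiple of $W_0^*$.

\pt{A3} \emph{Identifiability.} Either $\lambda>0$, or there is a conservation law $\cC$ such that $D_\phi\cC(\theta^*)$ and the maps $J(x)$, $x$ regular, have no common nonzero null vector.
\end{definition}

Condition (A1) asks for one piece of boundary where the output jumps and where the gradient of the resulting error is not normal to the boundary. Take two linear experts, $z=(s,u_+,u_-)$, and $F_\pm=\sigma(\pm s)u_\pm$, where $\sigma(s)=1/(1+e^{-s})$. At $z=(0,2,0)$ we have $F_+=1$, $F_-=0$, $n=(1,0,0)$ and $b=-\frac12(1,1,0)$. So (A1) holds whenever $W_0^*$ is invertible.

Some condition like (A2) is needed. If the gate of the selected expert is the constant $1$, the router receives no gradient, and the experts perform ordinary gradient descent on fixed parts of the data. The condition holds, at any depth, if $K=1$, $W_0^*$ is invertible, and $F(\vartheta^*,\cdot)$ is $C^2$ with an invertible Hessian at one regular point. Indeed, the gradients then fill an open set, and all of them are eigenvectors of $(YW_0^{*-1})^\top$.

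\subsection{The universality theorem}
\label{sec:main}

Let $B$ be the closed unit ball of $\R^m$. We call a continuous vector field $X$ on $B$ \emph{confined} if $X(0)=0$ and $\zeta\cdot X(\zeta)<0$ on $\partial B$. This restricts no dynamics: after a translation and a dilation, any continuous field on a compact subset of $\R^m$ extends to a confined one.

\begin{theorem}
\label{thm:main}
Let $\theta^*$ have a non-degenerate jump, and let $d\ge(m+1)d_0$. For every confined field $X$ and every $\delta>0$, there are a training set with labels $y_i=f(\theta^*;x_i)$, a linear map $\pi$ from the parameters to $\R^m$ with $\pi\theta^*=0$, constants $\tau,\nu,\varrho,C>0$, and an open set $\cU\ni\theta^*$ contained in a compact set $\cR$, with $\pi(\cU)=\operatorname{int}B$ and $\pi(\cR)=B$, such that:

\pt{i} Every trajectory that starts in $\cU$ stays in $\cR$ for all $t\ge0$.

\pt{ii} If $\theta\in\cR$, $|\theta'-\theta|\le\varrho$ and $v\in\cB(\theta')$, then
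\begin{equation}
\label{eq:main}
\bigl|\tau^{-1}\pi v-X(\pi\theta)\bigr|<\delta,
\qquad
\bigl|\nu^{-1}\cL(\theta')-|\pi\theta|^2\bigr|<\delta .
\end{equation}

\pt{iii} Let SGD start at $\theta_0\in\cU$, with $\sum_j\gamma_j=\infty$. With probability at least $1-C\sum_j\gamma_j^2$, there is a piecewise affine curve $\bar\theta:[0,\infty)\to\cR$ with $\bar\theta(0)=\theta_0$ whose $j$-th piece has duration $\gamma_j$, lies within $\varrho$ of $\theta_j$, and has its velocity in $\cB(\theta_j)$.

\pt{iv} Statements (i)--(iii) remain true after any small enough change of the inputs, labels and weights of the training set.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

In the variable $\zeta=\pi\theta$ and the time $\tau t$, the loss is thus close to a multiple of $|\zeta|^2$, and training obeys $|\dot\zeta-X(\zeta)|<\delta$ forever. The loss is the same bowl for all fields $X$. By (iv), the weights may be taken rational, and the samples repeated and then moved apart. The conclusion therefore holds on an open set of ordinary, unweighted training sets.

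The construction uses three kinds of samples. \emph{Pins} hold $\phi$ near $\phi^*$. \emph{Guides} hold the other columns of $W$ near a matrix $[\zeta_1W_0^*,\dots,\zeta_mW_0^*,0]$, up to scale, and leave $\zeta$ free. \emph{Switches} lie close to the jump. A switch is fitted as long as it is routed as the teacher routes it. When $\zeta$ crosses a hyperplane, it changes branch and exerts a nearly constant force. Its contribution to $\dot\zeta$ has the form
\[
\beta\,\mathbf 1_{\{\alpha\cdot\zeta>c\}},
\]
where $\alpha$ is read from the sample through $n$, and $\beta$ through $b$. At a kink of a continuous network, the gradient jumps along the normal. Then $\beta$ is parallel to $\alpha$, and this field is the gradient of a ReLU. Under (A1), the two vectors are free, and sums of such terms approximate every confined field.

\begin{corollary}
\label{cor:cycle}
Let $\theta^*$ have a non-degenerate jump, let $d\ge3d_0$, and let $\Lambda>1$. There are a training set with $\cL(\theta^*)=0$ and a nonempty open set of initial weights from which every trajectory is bounded, has no stationary accumulation point, and satisfies
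\[
\limsup_{t\to\infty}\cL(\theta(t))\ \ge\ \Lambda\,\liminf_{t\to\infty}\cL(\theta(t))\ >\ 0 .
\]
The same holds for the iterates of SGD, if $\sum_j\gamma_j=\infty$, with probability at least $1-C\sum_j\gamma_j^2$.
\end{corollary}
The proof is in Appendix~\ref{app:cycle}. Both conclusions of the convergence theorems for continuous networks therefore fail. Since \eqref{eq:main} is a statement about $\cB$ itself, reducing the step does not help.

\subsection{Application: the top-$k$ Mixture-of-Experts}
\label{sec:moe}

Take $M\ge2$ experts of $h\ge1$ ReLU units each, and $1\le k<M$. The first layer produces $z=(s,u)$, made of the scores $s=Rx$ and the pre-activations $u_{ja}=w_{ja}\cdot x$. The other parameters are the output vectors $v_{ja}\in\R^K$. With $S$ the set of the $k$ largest scores,
\begin{equation}
\label{eq:moe}
F(v,s,u)=\sum_{j\in S}\mathsf p_j(s)\sum_{a=1}^hv_{ja}\,u_{ja}^+,
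\qquad
\mathsf p_j(s):=\frac{e^{s_j}\mathbf 1_{\{j\in N\}}}{\sum_{i\in N}e^{s_i}} .
\end{equation}
Either $N=\{1,\dots,M\}$, as in \citet{Fedus2022}, or $N=S$ and $k\ge2$, as in \citet{Shazeer2017}. The mean of the rows of $R$ has no effect and does not move during training. We therefore take $s$ in the Euclidean space $\R^M_0$ of vectors of sum zero.

We say that $W$ is \emph{separating} if $R$ maps onto $\R^M_0$ and, for each unit $(j,a)$, some $x\in\ker R$ makes $u_{ja}$ positive and all the other units negative.

\begin{proposition}
\label{prop:moe}
For the layer \eqref{eq:moe} and $\lambda=0$, every teacher with $W^*$ separating and all $v^*_{ja}\ne0$ has a non-degenerate jump. Every $W$ of rank $p$ is separating. For every width $h$, there are separating matrices of rank at most $M+2$, provided $d\ge M+2$.
\end{proposition}
The proof is in Appendix~\ref{app:moe}. Unregularized training of all the weights of this layer can thus follow any $m$-dimensional flow as soon as $d\ge(m+1)(M+2)$, whatever the width of the experts and the number of outputs. When $d\ge(m+1)p$, almost every parameter can serve as the teacher.

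\section{Gaussian inputs and random initialization}
\label{sec:gauss}

Theorem~\ref{thm:main} chooses the inputs and starts near the teacher. We now fix the law of the inputs and choose only the target. For the smallest routed layer, we compute the field of the router (Section~\ref{sec:field}) and find all the forms it can take (Section~\ref{sec:class}).

\subsection{The field of the router}
\label{sec:field}

Let $d\ge2$. A Switch layer with two linear experts has router rows $w_\pm\in\R^d$ and experts $U_\pm\in\R^{K\times d}$. With $w:=w_+-w_-$ and $U:=(U_+,U_-)$,
\[
f(x)=\sigma(|w\cdot x|)\,U_\pm x\qquad\text{for }\pm w\cdot x>0 .
\]
The sum $w_++w_-$ is constant during training. The inputs follow the standard Gaussian law, and the labels are $\eps g(x)$, where $g$ is a polynomial map and $\eps>0$. In the \emph{population} flow, the sums of Section~\ref{sec:inclusion} become expectations, with $\lambda=0$. For $w\ne0$ and $\Gamma(t):=\int_0^t\sigma$, set
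\begin{gather*}
a_k(w):=\E\bigl[g_k(x)\,\Gamma((w\cdot x)^+)\bigr],\qquad
h_k(w):=\E\bigl[g_k(x)\,(w\cdot x)^+\bigr],\\
Q(w):=\E\bigl[\sigma(w\cdot x)^2\mathbf 1_{\{w\cdot x>0\}}xx^\top\bigr].
\end{gather*}
By rotation invariance, $Q(w)$ has an eigenvalue $q_\parallel(|w|)$ along $w$ and an eigenvalue $q_\perp(|w|)$ on $w^\perp$. Both lie in $[\frac18,\frac12]$.

\begin{proposition}
\label{prop:field}
Let $g$ be even and $w\ne0$. The population loss has a unique minimizer in $U$. At that point, the loss is $\eps^2\ell_g(w)$ and the velocity of $w$ is $\eps^2X_g(w)$, where
\begin{equation}
\label{eq:field}
\ell_g=\tfrac12\E|g|^2-\sum_k\nabla a_k^\top Q^{-1}\nabla a_k,
\qquad
X_g=-2\nabla\ell_g-\frac2{q_\perp}\sum_k\nabla^2h_k\,\nabla a_k .
\end{equation}
The pair $(\ell,X)=(\ell_g,X_g)$ satisfies
\begin{equation}
\label{eq:constraints}
\ell(-w)=\ell(w),\qquad X(-w)=-X(w),\qquad w\cdot X(w)=-2\,w\cdot\nabla\ell(w).
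\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:field}. The first term of $X_g$ is gradient descent, the factor $2$ coming from the two rows of the router. The second is the error made by ignoring the motion of the boundary. The constraints \eqref{eq:constraints} do not come from the parity of $g$: changing $w$ into $-w$ only renames the experts, and rescaling $w$ changes no routing decision.

\subsection{Classification of the dynamics}
\label{sec:class}

There is no other constraint.

\begin{theorem}
\label{thm:gauss}
Let $K=d^2+1$ and $\cA=\{r_-\le|w|\le r_+\}$, with $0<r_-<r_+$. Let $\ell$ and $X$ be smooth near $\cA$ and satisfy \eqref{eq:constraints}, and let $\delta>0$. There are an even polynomial map $g$ and a constant $c$ such that:

\pt{i} $\|X_g-X\|_{C^1(\cA)}<\delta$ and $\|\ell_g-\ell-c\|_{C^2(\cA)}<\delta$.

\smallskip\noindent
Assume further that $X$ points strictly into $\cA$ on $\partial\cA$. Then, for every compact set $\mathcal K$ of pairs $(w,U)$ with $w\in\cA$ and $\operatorname{dist}(w,\partial\cA)>|U|^2$, and every small enough $\eps$:

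\pt{ii} Every population trajectory from $\mathcal K$ keeps $w$ in $\cA$ and satisfies, from some time on,
\[
\bigl|\eps^{-2}\dot w-X(w)\bigr|<\delta,\qquad
\bigl|\eps^{-2}\cL-\ell(w)-c\bigr|<\delta .
\]
With probability tending to $1$ as the sample size grows, the same holds, at almost every such time, for every trajectory from $\mathcal K$ on an independent sample with equal weights.

\pt{iii} The population flow has a forward invariant, locally attracting graph over $\cA$, on which $\dot w=\eps^2X^\eps(w)$ with $\|X^\eps-X\|_{C^1(\cA)}<\delta$.
\end{theorem}
The proof is in Appendix~\ref{app:gauss}.

Every compact set on which $|w|>|U|^2$ is covered by a suitable annulus. This includes, with probability as close to $1$ as desired, a Gaussian router with experts initialized at zero, and a Gaussian initialization of all weights with small variance.

Every odd field $X$ is allowed, since the last equation of \eqref{eq:constraints} can be solved for $\ell$ along rays. We give three examples, with $r_-<1<r_+$ and $\hat w:=w/|w|$.

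\emph{Rotation.} Let $d$ be even and $A$ be skew-symmetric and orthogonal. Take $\ell=(|w|-1)^2$ and $X=Aw-2\nabla\ell$. From every point of $\mathcal K$, the routing hyperplane turns forever.

\emph{Ascent.} Let $\ell_0$ be a smooth even function of $\hat w$. Take $\ell=\ell_0+(|w|-1)^2$ and $X=\nabla\ell_0-4(|w|-1)\hat w$. Up to the error $\delta$, the direction of the router performs gradient \emph{ascent} on the loss.

\emph{Chaos.} The field $X$ is arbitrary on a small ball inside $\cA$. By (iii), every attractor in $\R^d$ that persists under $C^1$ perturbations occurs in the population flow. For $d$ large enough, this includes hyperbolic strange attractors.

In the population flow, each expert receives exactly half of the inputs at all times. The load-balancing loss of \citet{Fedus2022} is then constant and has zero gradient, so adding it changes none of this.

\section{Conclusion}
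\label{sec:conclusion}

The Filippov calculus assigns a backpropagation field to kinks and jumps alike, but the two lead to different dynamics. With kinks only, training decreases the loss. With one non-degenerate jump, it can follow any flow, on a finite training set that the network fits exactly. For a router between two linear experts with Gaussian inputs, the loss determines the radial velocity of the router, and nothing else about its motion. A convergence theorem for hard routing must therefore restrict the data beyond realizability or Gaussianity of the inputs, or modify the method. Gates that vanish where the selection changes make the network continuous and restore Proposition~\ref{prop:continuous}.

These are statements about what can happen. In Theorem~\ref{thm:main}, the motion takes place near the teacher and is driven by a small fraction of the samples. In Theorem~\ref{thm:gauss}, the motion is large, but the experts may explain little of the target. The two phenomena are stable under perturbation of the data; we do not claim that they are typical. How often they occur on natural data, and how momentum and adaptive steps alter them, remain open.

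\appendix

\section{Proofs for Section~\ref{sec:training}: Training on Filippov Neural Networks}

\subsection{Proof of Proposition~\ref{prop:continuous}}
\label{app:continuous}

The loss $\cL_i$ of one sample is, locally, a continuous selection of finitely many $C^1$ functions $\cL_i^{(\kappa)}$. It is therefore locally Lipschitz \citep{Scholtes2012}. Two absolutely continuous functions have the same derivative almost everywhere on the set where they are equal. Hence, for almost every $t$,
\[
\tfrac{d}{dt}\cL_i(\theta(t))=\nabla\cL_i^{(\kappa)}(\theta(t))\cdot\dot\theta(t)
\qquad\text{for all }\kappa\in\mathcal M(\theta(t);x_i).
\]
Taking convex combinations and adding the penalty gives $\frac d{dt}\cL=-v\cdot\dot\theta$ for all $v\in\cB(\theta(t))$. Take $v=\dot\theta$. \qed

\section{Proofs for Section~\ref{sec:universal}: Training as an Arbitrary Flow}

\subsection{Sums of threshold units}

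We need a version of approximation by threshold units in which all units are off at the origin, and the output is arbitrary near each threshold.

\begin{lemma}
\label{lem:threshold}
Let $X:B\to\R^m$ be continuous with $X(0)=0$, and let $\delta>0$. There are $\delta_1>0$ and finitely many $\alpha_i,\beta_i\in\R^m$ and $c_i,\rho_i>0$ such that
\[
\Bigl|\sum_i\rho_i\chi_i\beta_i-X(\zeta)\Bigr|\le\frac\delta2,
\qquad
\Bigl|\sum_i\rho_i\chi_i-|\zeta|^2\Bigr|\le\frac\delta2
\]
for all $\zeta\in B$ and all $\chi_i\in[0,1]$ that satisfy
\begin{equation}
\label{eq:chi}
\chi_i=1\ \text{ if }\alpha_i\cdot\zeta>c_i+\delta_1,\qquad
\chi_i=0\ \text{ if }\alpha_i\cdot\zeta<c_i-\delta_1 .
\end{equation}
\end{lemma}

\begin{proof}
Approximate $X$ within $\delta/4$ by a polynomial field without constant term. Powers of linear forms span the homogeneous polynomials, and $t^e=(t^+)^e+(-1)^e((-t)^+)^e$. So this field is a finite sum of terms $v\,((\alpha\cdot\zeta)^+)^e$, with $v\in\R^m$, $|\alpha|=1$ and $e\ge1$. Likewise $|\zeta|^2$ is the sum of the $2m$ terms $((\pm\zeta_l)^+)^2$.

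For each term, take $L$ units of direction $\alpha$ and thresholds $(j/L)^{1/e}$, $1\le j\le L$. If $2\delta_1$ is smaller than all the gaps between these thresholds, \eqref{eq:chi} leaves at most one of their outputs undetermined. The mean of their outputs is then within $2/L$ of $((\alpha\cdot\zeta)^+)^e$.

Give the units of $|\zeta|^2$ the values $\rho_i=1/L$ and $\beta_i=0$. Give the other units a common weight $\rho$, and $\beta_i=v/(L\rho)$. Choose $L$ large, then $\rho$ and $\delta_1$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Decrease $\delta$ so that $\zeta\cdot X(\zeta)\le-\delta$ on $\partial B$, and take the data of Lemma~\ref{lem:threshold}. If $\lambda>0$, let $\cC=0$.

\paragraph{Coordinates.}
Let $\eta>0$ be a small parameter, chosen last. Set $r:=\eta^{3/2}$, and $\eta':=\eta$ if $\lambda=0$, $\eta':=\eta^2$ if $\lambda>0$. Write
\[
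\Delta:=\phi-\phi^*,\qquad W=[W_0,\eta'Y],\qquad Y=[Y_1,\dots,Y_m,Y'],\qquad Y_l\in\R^{p\times d_0}.
\]
The block $Y'$ may be empty. Vectors of $\R^{d-d_0}$ are split in the same way, $t=(t^1,\dots,t^m,t')$. Define
\[
\pi\theta=\zeta:=\Pi Y,\qquad (\Pi Y)_l:=\langle Y_l,W_0^*\rangle/|W_0^*|^2 .
\]
Then $[\zeta_1W_0^*,\dots,\zeta_mW_0^*,0]$ is the orthogonal projection of $Y$ on the space $\mathcal Y$ of all matrices of this form. Let $Y^\perp$ be the remainder.

\paragraph{Choices that do not depend on $\eta$.}
By (A3), there is a finite nonempty set $\mathcal P$ of regular points such that the positive semidefinite matrix
\[
H_0:=\lambda I+|\mathcal P|^{-1}\sum_{x\in\mathcal P}J(x)^\top J(x)
\]
has no nonzero null vector in common with $D_\phi\cC(\theta^*)$. Let $P$ be the orthogonal projection on its range. There are $h_0,C_0>0$ such that, for all $\Delta$,
\begin{equation}
\label{eq:pin}
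P\Delta\cdot H_0\Delta\ge h_0|P\Delta|^2,\qquad
|\Delta|\le C_0\bigl(|P\Delta|+|D_\phi\cC(\theta^*)\Delta|\bigr).
\end{equation}

Next consider the linear equations $D(x)Yt=0$, for all regular $x$ and all $t$ with $t^1,\dots,t^m\in\ker(D(x)W_0^*)$. Their space of solutions is $\mathcal Y$. Indeed, the elements of $\mathcal Y$ solve them. Conversely, (A2) makes each block $Y_l$ of a solution a multiple of $W_0^*$. A column $e$ of $Y'$ lies in every $\ker D(x)$, so that all the matrices $ea^\top$ are multiples of $W_0^*$, again by (A2). Since $\operatorname{rank}W_0^*\ge2$ by (A1), $e=0$.

Finitely many of these equations, indexed by a set $\mathcal G$ of pairs $(x,t)$, have the same solutions. The operator
\[
HY:=\sum_{(x,t)\in\mathcal G}D(x)^\top D(x)\,Y\,tt^\top
\]
is symmetric and positive semidefinite, with kernel $\mathcal Y$. Hence, for some $h_1>0$,
\begin{equation}
\label{eq:guide}
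\Pi H=0,\qquad \langle Y^\perp,HY\rangle\ge h_1|Y^\perp|^2 .
\end{equation}

Finally, by the linear independence in (A1), we can choose $\bar x\in\R^{d_0}$ with $n\cdot W_0^*\bar x=1$, and vectors $t_i$ with $t_i'=0$ and
\[
n\cdot W_0^*t_i^l=\alpha_{i,l},\qquad b\cdot W_0^*t_i^l=|W_0^*|^2\beta_{i,l},\qquad 1\le l\le m .
\]
These equations say that
\begin{equation}
\label{eq:readwrite}
n\cdot Yt_i=\alpha_i\cdot\zeta+n\cdot Y^\perp t_i,\qquad \Pi(b\,t_i^\top)=\beta_i .
\end{equation}
Fix $\delta_2>0$ and then $\eps>0$ such that
\begin{equation}
\label{eq:small}
\delta_2|n|\max_i|t_i|\le\delta_1/2,\qquad
\eps|b|\sum_i\rho_i|t_i|\le h_1\delta_2/2 .
\end{equation}

\paragraph{The training set.}
It consists of the following samples, labelled by the teacher. Here $\Omega=O(\eta)$ is the total weight of the last two kinds.
\begin{center}
\begin{tabular}{lll}
\toprule
kind & input & weight\\
\midrule
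pin, $x\in\mathcal P$ & $(x,\ 0)$ & $(1-\Omega)/|\mathcal P|$\\
guide, $(x,t)\in\mathcal G$ & $(x,\ \eta t/\eta')$ & $\eta$\\
switch $i$ & $(x^*-\eta c_i\bar x,\ \eta t_i/\eta')$ & $\eps\eta^2\rho_i$\\
\bottomrule
\end{tabular}
\end{center}
For the teacher, switch $i$ has $\psi=-\eta c_i+o(\eta)<0$. Its label is therefore well defined and given by $F_-$.

\paragraph{The region.}
Let $N_1:=|\zeta|^2$, $N_2:=|Y^\perp|^2/\delta_2^2$, $N_3:=|P\Delta|^2/r^2$, and
\[
\cR:=\bigl\{\theta:\ N_1,N_2,N_3\le1,\ \ |\Delta|\le3C_0r,\ \ |\cC(\theta)-\cC(\theta^*)|\le r\bigr\}.
\]
Define $\cU$ by the strict inequalities, with $r/2$ in the last one. All the estimates below hold as $\eta\to0$, uniformly on $\cR$ and in the choice of branches. On $\cR$, $Y$ is bounded independently of $\eta$, and $\Delta=o(\eta)$.

Since $WW^\top=W_0W_0^\top+\eta'^2YY^\top$ and $\eta'^2=o(r)$, we have
\[
\cC(\theta)-\cC(\theta^*)=D_\phi\cC(\theta^*)\Delta+o(r)
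\]
whenever $Y=O(1)$ and $\Delta=O(r)$. Taking $\Delta=0$ and $Y^\perp=0$ shows that $\pi(\cU)=\operatorname{int}B$ and $\pi(\cR)=B$. By \eqref{eq:pin}, it also shows that
\begin{equation}
\label{eq:slack}
|\Delta|\le(2+o(1))\,C_0r<3C_0r\qquad\text{on }\cR .
\end{equation}

\paragraph{The field on the region.}
A sample of input $(x,\eta t/\eta')$ has pre-activation $W_0x+\eta Yt$. Its contribution to $\dot Y$ is its weight times
\[
\frac{\eta}{\eta'^2}\,(D_zF)^\top(y-F)\,t^\top,
\]
and its contribution to $\dot\phi$ is its weight times $O(|y-F|)$.

A pin does not act on $Y$, and has $y-F=-J(x)\Delta+o(r)$. A guide stays at a regular point, with
\[
y-F=-\eta D(x)Yt+o(\eta),\qquad D_zF=D(x)+o(1).
\]
At switch $i$,
\[
\psi=\eta\,(n\cdot Yt_i-c_i)+o(\eta).
\]
There, $(D_zF)^\top(y-F)$ equals $o(1)$ on the branch $F_-$ and $b+o(1)$ on the branch $F_+$. An element of the convex hull is thus $\chi_ib+o(1)$, with $\chi_i\in[0,1]$. By \eqref{eq:readwrite} and \eqref{eq:small}, the numbers $\chi_i$ satisfy \eqref{eq:chi}.

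Let $T:=\eta^3/\eta'^2$, so that $\lambda=o(T)$ in both cases. Adding the contributions, every element of $\cB(\theta)$ satisfies
\begin{equation}
\label{eq:reduced}
T^{-1}\dot Y=-HY+\eps\sum_i\rho_i\chi_i\,b\,t_i^\top+o(1),
\qquad
\dot\phi=-H_0\Delta+o(r).
\end{equation}
In the second equation, the guides and the switches contribute $O(\eta^2)=o(r)$. Apply $\Pi$ to the first one and set $\tau:=\eps T$. By \eqref{eq:guide} and \eqref{eq:readwrite},
\[
\tau^{-1}\dot\zeta=\sum_i\rho_i\chi_i\beta_i+o(1).
\]
The pins, the guides and the penalty each contribute $O(\eta^3)$ to the loss. Let $\nu:=\frac12\eps\eta^2|F_+-F_-|^2$, the jump being taken at the point of (A1); it is nonzero because $b\ne0$. For the numbers $\chi_i\in\{0,1\}$ of any admissible branches,
\[
\nu^{-1}\cL=\sum_i\rho_i\chi_i+o(1).
\]
Lemma~\ref{lem:threshold} now gives \eqref{eq:main} with $\theta'=\theta$, for small $\eta$.

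For small $\eta$ we also have, for $l=1,2,3$,
\begin{equation}
\label{eq:inward}
\nabla N_l(\theta)\cdot v<0\qquad\text{if }\theta\in\cR,\ N_l(\theta)=1,\ v\in\cB(\theta).
\end{equation}
For $l=1$, this follows from \eqref{eq:main} and the choice of $\delta$. For $l=2$, \eqref{eq:guide}, \eqref{eq:small} and \eqref{eq:reduced} give $T^{-1}\langle Y^\perp,\dot Y\rangle\le-h_1\delta_2^2/2+o(1)$. For $l=3$, \eqref{eq:pin} and \eqref{eq:reduced} give $P\Delta\cdot\dot\phi\le-h_0r^2+o(r^2)$. Fix such an $\eta$.

\paragraph{Parts (i), (ii) and (iv).}
The inequalities \eqref{eq:main} and \eqref{eq:inward} are strict and hold on compact sets. The field and the set of values of the loss are locally bounded and have closed graphs. So there is $\varrho>0$ for which these inequalities still hold when the field and the loss are evaluated at any $\theta'$ within $\varrho$ of $\theta$, for any training set within $\varrho$ of ours, and with $N_l\ge1-\varrho$ in place of $N_l=1$. This proves (ii). The rest of the proof uses only these inequalities, which gives (iv).

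Consider an absolutely continuous curve from $\cU$ along which $|\cC-\cC(\theta^*)|<r$, and whose velocity lies almost everywhere in $\cB(\theta')$ for some $\theta'$ within $\varrho$ of the curve. \emph{Such a curve stays in $\cR$.} Indeed, by \eqref{eq:slack} it cannot leave before some $N_l$ reaches $1$. But $N_l$ would be decreasing just before the first such time, which is impossible. Since $\cC$ is constant along trajectories, (i) follows.

\paragraph{Part (iii).}
We use the interpolation of stochastic approximation \citep{Benaim2005}. Decrease $\varrho$ so that $\cC$ is $C^2$ near the closed $2\varrho$-neighborhood of $\cR$, and varies there by less than $r/4$ over a distance $\varrho$. By enlarging $C$, we may assume that $\sum_j\gamma_j^2$ is as small as needed.

Let $j^*$ be the first index with $\operatorname{dist}(\theta_j,\cR)>\varrho$. For $j<j^*$, $|v_j|$ is bounded by a constant $C_1$, and the conditional mean $\bar v_j$ of $v_j$ given the past lies in $\cB(\theta_j)$. Doob's inequality, applied to the martingale $M_j:=\sum_{i<\min(j,j^*)}\gamma_i(v_i-\bar v_i)$, gives
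\[
\mathbb P\Bigl(\sup_j|M_j|>\varrho/2\Bigr)\le4C_1^2\varrho^{-2}\sum_j\gamma_j^2 .
\]
Outside this event, let $\bar\theta$ interpolate the points $\theta_j-M_j$, $j\le j^*$, with durations $\gamma_j$. Its $j$-th piece has velocity $\bar v_j$, and lies within $\varrho/2+C_1\gamma_j\le\varrho$ of $\theta_j$.

Since $D\cC(\theta_j)v_j=0$, Taylor's formula gives $|\cC(\theta_j)-\cC(\theta_0)|=O(\sum_i\gamma_i^2)\le r/4$. Thus $|\cC(\bar\theta)-\cC(\theta^*)|<r$, and $\bar\theta$ stays in $\cR$. If $j^*$ were finite, $\theta_{j^*}$ would be within $\varrho/2$ of $\cR$, against its definition. So $j^*=\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:cycle}}
\label{app:cycle}

Take $m=2$ and polar coordinates $(\rho,\varphi)$ centred at $(\frac25,0)$. Choose $0<\rho_0<\frac25$ with $(\frac25+\rho_0)^2>\Lambda(\frac25-\rho_0)^2$. A thin closed annulus $A$ around the circle $\rho=\rho_0$ lies in $\operatorname{int}B\setminus\{0\}$. On $A$, let $X$ be the field $\dot\rho=\rho_0-\rho$, $\dot\varphi=1$. Extend it to a confined field by Tietze's theorem, and apply Theorem~\ref{thm:main} with $\delta$ small.

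Start in $\cU\cap\pi^{-1}(\operatorname{int}A)$. A curve with $|\dot\zeta-\tau X(\zeta)|<\tau\delta$ then stays in $A$, has $\dot\varphi\ge\tau/2$, and satisfies $\limsup|\rho-\rho_0|\le\delta$. By \eqref{eq:main}, the upper and lower limits of $\cL/\nu$ are $(\frac25\pm\rho_0)^2+O(\delta)$. Since $|X|>\delta$ on $A$, \eqref{eq:main} also shows that no point within $\varrho$ of $\cR\cap\pi^{-1}(A)$ is stationary. For SGD, apply the same argument to the curve of Theorem~\ref{thm:main}(iii). \qed

\subsection{Proof of Proposition~\ref{prop:moe}}
\label{app:moe}

We work in $\R^{d_0}$ and omit the stars. Adding a large multiple of a vector of $\ker R$, we see that for every $s\in\R_0^M$ and every unit, some input has scores $s$, makes that unit positive, and makes all the others negative. Moreover, no $w_{ja}$ lies in the range of $R^\top$.

Fix a unit $(j,a)$ and a set $S\ni j$ of size $k$. Let $O$ be the nonempty open set of inputs at which $S$ is selected without tie, $u_{ja}>0$, and all the other units are negative. Its points are regular. Writing $\mathbf e_j$ and $\mathbf e_{ja}$ for the coordinate vectors of $s$ and $u$, we have on $O$
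\begin{equation}
\label{eq:single}
F=\mathsf p_j\,v_{ja}u_{ja},\qquad
D(x)=\mathsf p_j\,v_{ja}\bigl(u_{ja}(\mathbf e_j-\mathsf p)+\mathbf e_{ja}\bigr)^\top .
\end{equation}

\emph{(A1).} Choose $x^*$ at which exactly the experts $1$ and $2$ tie for the places $k$ and $k+1$, the unit $(1,1)$ is positive, and all the others are negative. Let $\psi=s_1-s_2$. Then $F_-=0$, and $F_+\ne0$ is given by \eqref{eq:single}. The vector $W_0^\top n$ is a nonzero element of the range of $R^\top$. The vector $W_0^\top b$ is a nonzero multiple of $u_{11}R^\top(\mathbf e_1-\mathsf p)+w_{11}$, which is not in that range.

\emph{(A2).} By \eqref{eq:single}, the hypothesis on $Y$ says that $Y^\top g$ is a multiple of $W_0^\top g$ for $g=u_{ja}(\mathbf e_j-\mathsf p)+\mathbf e_{ja}$. Moving in $O$ along $\ker R$ changes $u_{ja}$ but not $\mathsf p$. This gives three pairwise non-parallel vectors $g$ in the plane spanned by $\mathbf e_j-\mathsf p$ and $\mathbf e_{ja}$. Since $W_0^\top$ is injective on that plane, $Y^\top=c_{ja}W_0^\top$ on it. The factor is determined by $\mathbf e_{ja}$, so it depends neither on $x$ nor on $S$.

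As $x$ ranges over $O$, $\mathsf p$ fills an open subset of the simplex on $N$. The vectors $\mathbf e_j-\mathsf p$ therefore span all the vectors of sum zero supported on $N$. For every $i\ne j$, we can choose $S$ so that $i\in N$. Hence $Y^\top(\mathbf e_i-\mathbf e_j)=c_{ja}W_0^\top(\mathbf e_i-\mathbf e_j)$. Exchanging $i$ and $j$, all the factors are equal, and $Y$ is a multiple of $W_0$.

\emph{(A3).} Every branch is invariant under $(u_{ja},v_{ja})\mapsto(cu_{ja},v_{ja}/c)$, $c>0$. So the functions $\cC_{ja}:=|v_{ja}|^2-|w_{ja}|^2$ form a conservation law \citep{Du2018}. Let a variation of $\phi$, denoted by a dot, be annihilated by all the $J(x)$. The quantities $\dot s_i$ and $\dot u_{ja}$ are linear forms in $x$. Differentiating \eqref{eq:single} and multiplying by $\sum_{i\in N}e^{s_i}/\mathsf p_j$ gives
\[
\sum_{i\in N}e^{s_i}\bigl[\dot v_{ja}u_{ja}+v_{ja}\dot u_{ja}+v_{ja}u_{ja}(\dot s_j-\dot s_i)\bigr]=0\qquad\text{on }O .
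\]
Exponentials of distinct linear forms are linearly independent over the polynomials, so every bracket vanishes identically. The bracket $i=j$ gives $\dot v_{ja}=cv_{ja}$ and $\dot w_{ja}=-cw_{ja}$ for some $c$. The others give $\dot s_i=\dot s_j$. Varying $S$, we get $\dot R=0$. Finally, $\dot\cC_{ja}=2c\,(|v_{ja}|^2+|w_{ja}|^2)$ vanishes only if $c=0$.

\emph{Existence.} If $W$ has rank $p$, then $z$ takes every value, and $W$ is separating. For arbitrary $h$, let $R$ be an isomorphism from the first $M-1$ coordinates onto $\R^M_0$. On the next three coordinates, let $w_{ja}=(\cos\varphi_{ja},\sin\varphi_{ja},-c)$, with distinct angles and $c<1$ close to $1$. The input $(\cos\varphi_{ja},\sin\varphi_{ja},1)$ makes the unit $(j,a)$ positive and all the others negative. \qed

\section{Proofs for Section~\ref{sec:gauss}: Gaussian Inputs and Random Initialization}

In this appendix, $r:=|w|$, and $\xi$ is a standard real Gaussian variable.

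\subsection{Proof of Proposition~\ref{prop:field}}
\label{app:field}

The conditional expectation of a polynomial given $\hat w\cdot x=\xi$ is a polynomial in $(\hat w,\xi)$. So $a_k$, $h_k$ and $Q$ are smooth for $w\ne0$. They are even, because $g$ is even. Write $\mathbf 1_+$ for the indicator of $w\cdot x>0$, and evaluate $\sigma$ and $\sigma'$ at $w\cdot x$. The functions $(\sigma(t)-\frac12)\mathbf 1_{\{t>0\}}$ and $(\sigma(t)^2-\frac14)\mathbf 1_{\{t>0\}}$ are Lipschitz, and $\E[\mathbf 1_+xx^\top]=I/2$ is constant. Differentiating under the expectation therefore gives
\begin{gather*}
\nabla a_k=\E[g_k\sigma\mathbf 1_+x],\qquad
\nabla^2\bigl(a_k-\tfrac12h_k\bigr)=\E[g_k\sigma'\mathbf 1_+xx^\top],\\
\nabla_w(u^\top Qu)=2\,\E\bigl[\sigma\sigma'\mathbf 1_+(u\cdot x)^2x\bigr].
\end{gather*}
Let $u_k^\pm$ be the rows of $U_\pm$. Using the symmetry $x\mapsto-x$ for the second expert, the loss and the population flow are
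\begin{align}
\cL&=\tfrac{\eps^2}2\E|g|^2+\sum_{k,\pm}\Bigl(\tfrac12u_k^{\pm\top}Qu_k^\pm\mp\eps\,u_k^\pm\cdot\nabla a_k\Bigr),\label{eq:poploss}\\
\dot u_k^\pm&=\pm\eps\nabla a_k-Qu_k^\pm,\label{eq:udot}\\
\dot w&=\eps\sum_k\nabla^2(2a_k-h_k)\,(u_k^+-u_k^-)-\sum_{k,\pm}\nabla_w\bigl(u_k^{\pm\top}Qu_k^\pm\bigr).\label{eq:wdot}
\end{align}
The minimizer is $u_k^\pm=\pm\eps p_k$, with $p_k:=Q^{-1}\nabla a_k$. This gives $\ell_g$. Since
\[
\nabla\bigl(\nabla a_k^\top Q^{-1}\nabla a_k\bigr)=2\nabla^2a_k\,p_k-\nabla_w(u^\top Qu)\big|_{u=p_k},
\]
\eqref{eq:wdot} gives $X_g=-2\nabla\ell_g-2\sum_k\nabla^2h_k\,p_k$. The function $h_k$ is positively homogeneous of degree $1$, so $\nabla^2h_k\,w=0$. Hence $\nabla^2h_k\,Q^{-1}=\nabla^2h_k/q_\perp$. This proves \eqref{eq:field} and \eqref{eq:constraints}. \qed

\subsection{Independence of the two transforms of a target}

For a scalar polynomial $g$, write $(a_g,h_g)$ for the two functions of Section~\ref{sec:field}. They are linear in $g$.

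\begin{lemma}
\label{lem:density}
Let $a$ be smooth and even near $\cA$, and let $P$ be a quadratic form. The pair $(a,P(w)/r)$ is a limit in $C^3(\cA)\times C^3(\cA)$ of pairs $(a_g,h_g)$, with $g$ an even polynomial.
\end{lemma}

\begin{proof}
Let $G$ be a homogeneous polynomial of even degree $n_0$, and let $n\ge n_0$ be even. Write $|y|^{n-n_0}G(y)=\sum_jc_j(e_j\cdot y)^n$ with unit vectors $e_j$. Set $g:=\sum_jc_j\mathrm{He}_n(e_j\cdot x)$, where $\mathrm{He}_n$ is the Hermite polynomial. The identity $\E[\mathrm{He}_n(e\cdot x)\mid\hat w\cdot x]=(e\cdot\hat w)^n\mathrm{He}_n(\hat w\cdot x)$ gives
\[
(a_g,h_g)=\tfrac12G(\hat w)\,\bigl(A_n(r),\ rB_n\bigr),\qquad
A_n(r):=\E[\mathrm{He}_n(\xi)\Gamma(r|\xi|)],\quad B_n:=\E[\mathrm{He}_n(\xi)|\xi|].
\]
We claim that the pairs $(A_n,B_n)$, for even $n\ge n_0$, span a dense subspace of $C^3[r_-,r_+]\times\R$. Let a continuous linear form $(\mathsf T,c)$ vanish on all of them. Since $\Gamma(|t|)=|t|/2+\log\cosh(t/2)$, the function
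\[
\chi(\xi):=\mathsf T\bigl[\Gamma(r|\xi|)\bigr]+c|\xi|
=\mathsf T\bigl[\log\cosh(r\xi/2)\bigr]+\bigl(c+\tfrac12\mathsf T[r]\bigr)|\xi|
\]
is even, continuous, zero at $0$, and $O(1+|\xi|)$. It is orthogonal to $\mathrm{He}_n$ for all $n\ge n_0$, so it is a polynomial. Hence $\chi=0$.

The first term on the right is analytic near $0$, so $c+\frac12\mathsf T[r]=0$. The Taylor coefficients of $\log\cosh$ of even order at least $2$ are all nonzero, being nonzero multiples of Bernoulli numbers. So $\mathsf T[r^{2j}]=0$ for all $j\ge1$. These powers span a dense subspace of $C^3[r_-,r_+]$, because $r_->0$. Thus $\mathsf T=0$ and $c=0$, and the claim follows from the Hahn--Banach theorem.

The closure in the statement therefore contains $(G(w),0)$ and $(0,rG(\hat w))$ for every such $G$. It is a linear space, and $a$ is a limit of even polynomials in $C^3(\cA)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
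\label{app:gauss}

If $X$ points inward, first decrease $\delta$ below the minimum of its inward normal component on $\partial\cA$.

\paragraph{Part (i).}
For every smooth field $V$ with $w\cdot V=0$, we have the identity
\begin{equation}
\label{eq:identity}
\sum_{i,j=1}^d\nabla^2\Bigl(\frac{w_iw_j}{r}\Bigr)\,\nabla(w_iV_j)=\frac{d+1}{r}\,V .
\end{equation}
To prove it, let $A$ be a constant matrix, $S:=A+A^\top$ and $h_A:=w^\top Aw/r$. Then
\[
\nabla^2h_A=\frac Sr-\frac{Sww^\top+ww^\top S}{r^3}+w^\top Aw\Bigl(\frac{3ww^\top}{r^5}-\frac I{r^3}\Bigr),
\qquad
\operatorname{tr}\nabla^2h_A=\frac{2\operatorname{tr}A}r-(d+1)\frac{w^\top Aw}{r^3}.
\]
At a given point $w$, take $A=wV(w)^\top$, so that $\operatorname{tr}A=w^\top Aw=0$ and $Sw=r^2V$. At that point, $\nabla^2h_A=0$ and $\nabla\operatorname{tr}\nabla^2h_A=-(d+1)V/r$. In other words, everywhere,
\[
\sum_{i,j}w_iV_j\,\nabla^2\Bigl(\frac{w_iw_j}r\Bigr)=0,\qquad
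\sum_{i,j}w_iV_j\,\nabla\operatorname{tr}\nabla^2\Bigl(\frac{w_iw_j}r\Bigr)=-\frac{d+1}r\,V .
\]
Taking the divergence of the first equation and using the second gives \eqref{eq:identity}.

By \eqref{eq:constraints}, the field
\[
V:=-\frac{r\,q_\perp(r)}{2(d+1)}\,(X+2\nabla\ell)
\]
is odd and orthogonal to $w$. Index the outputs by $0$ and by the $d^2$ pairs $(i,j)$. For a large number $\Lambda$, prescribe
\[
h_{ij}:=\Lambda\frac{w_iw_j}r,\qquad a_{ij}:=\frac{w_iV_j}\Lambda,\qquad
h_0:=0,\qquad
a_0:=\int_{r_-}^r\sqrt{q_\parallel(\rho)}\Bigl(\Lambda-\frac{\ell(\rho\hat w)}{2\Lambda}\Bigr)d\rho .
\]
All these functions are even. The gradients of the $a_{ij}$ and the tangential part of $\nabla a_0$ are $O(\Lambda^{-1})$. Hence, in $C^2(\cA)$,
\[
\sum_k\nabla a_k^\top Q^{-1}\nabla a_k=\Lambda^2-\ell+O(\Lambda^{-2}).
\]
By \eqref{eq:identity},
\[
-\frac2{q_\perp}\sum_k\nabla^2h_k\nabla a_k=X+2\nabla\ell .
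\]
With these functions, formulas \eqref{eq:field} give $\ell$, up to a constant, and $X$, with errors $O(\Lambda^{-2})$ in $C^2(\cA)$ and $C^1(\cA)$ respectively. Fix $\Lambda$ large. Apart from the constant, both formulas depend continuously on $(a_k,h_k)\in C^3(\cA)^2$ in those norms. Lemma~\ref{lem:density}, applied to each output, provides $g$.

\paragraph{Part (ii).}
Write $u_k^\pm=\pm\eps p_k(w)+e_k^\pm$, and let $E$ be the family of the $e_k^\pm$. We work on the compact set where $w\in\cA$ and $|E|\le1+\max_{\mathcal K}|U|$. To cover samples, we allow on this set an error of at most $\eps^4$ in the velocity and in the loss.

We have $\sigma\sigma'\le4/27$, and $\E[\mathbf 1_+(u\cdot x)^2|e\cdot x|]\le\frac12\E|\xi|^3|u|^2\le\frac45|u|^2$ for every unit vector $e$. Hence $|\nabla_w(u^\top Qu)|\le|u|^2/4$. Expanding \eqref{eq:udot} and \eqref{eq:wdot},
\[
|\dot w-\eps^2X_g(w)|\le\tfrac14|E|^2+O(\eps|E|+\eps^4),\qquad
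\dot e_k^\pm=-Qe_k^\pm+O(\eps|\dot w|+\eps^4).
\]
Since $Q\succeq I/8$, it follows that
\[
\tfrac d{dt}|E|\le-\bigl(\tfrac18-O(\eps)\bigr)|E|\qquad\text{whenever }|E|\ge\eps^2/2 .
\]
As long as $w$ stays in $\cA$, $|E|$ therefore falls below $\eps^2$ in a time $O(\log(1/\eps))$ and remains so. Integrating the bound on $\dot w$, the router moves by at most $|U(0)|^2+O(\eps)$ during this first phase. By the compactness of $\mathcal K$, it does not reach $\partial\cA$ when $\eps$ is small.

Afterwards, $\dot w=\eps^2X_g(w)+O(\eps^3)$, which points strictly inward near $\partial\cA$. So $w$ stays in $\cA$ forever. By \eqref{eq:poploss}, $\cL=\eps^2\ell_g(w)+O(\eps^4)$. The two inequalities now follow from (i).

It remains to bound the sampling error, $\eps$ being fixed. We use the uniform law of large numbers \citep[Lemma~2.4]{Newey1994}: if a random function on a compact parameter set is almost surely continuous at each given parameter and has an integrable envelope, its empirical means converge uniformly in probability. Apply it to the largest and the smallest value, over the admissible branches, of the loss of one sample and of each coordinate of its gradient. For a given $w\ne0$, a tie has probability zero, and the envelope is a polynomial. So the error is at most $\eps^4$, for every element of the empirical field, with probability tending to $1$.

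\paragraph{Part (iii).}
In the variables $y:=U/\eps$, equations \eqref{eq:udot} and \eqref{eq:wdot} take the form $\dot y=G_1(y,w)$, $\dot w=\eps^2G_2(y,w)$, with $G_1$ and $G_2$ smooth and independent of $\eps$. The zeros of $G_1$ form the graph $y_k^\pm=\pm p_k(w)$ over a neighborhood of $\cA$. On it, $G_2=X_g$ and $D_yG_1\preceq-I/8$. By the theorem of \citet{Fenichel1979}, a compact piece of such a graph persists, for small $\eps$, as a locally invariant and locally attracting graph, which tends to it in $C^1$ as $\eps\to0$. The restriction $X^\eps$ of $G_2$ to this graph tends to $X_g$ in $C^1(\cA)$. It points inward on $\partial\cA$, so the part of the graph over $\cA$ is forward invariant. \qed

\end{document}
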